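\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\onemax}{\textsc{OneMax}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tmu}{\tilde{\mu}}

\begin{document}
\title{A Short Proof and a Correction of the Runtime Guarantee for the Smart-Restart Compact Genetic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smart-restart compact genetic algorithm (cGA) of Doerr and Zheng tries geometrically growing population sizes and gives each a quadratic budget. Their main theorem bounds its expected runtime under the assumption that, above some threshold, the runtime of the cGA is at most linear in the population size.

We derive the guarantee in a few lines from linearity of expectation, with no double sum and no stochastic domination. The last term of the published bound needs a correction. We obtain the published bound whenever the final estimate of the original proof is valid, and the corrected one in general. Our estimate is the exact worst case under the assumption, up to rounding. A separate example on \onemax{} shows that the uncorrected bound is false even for the cGA itself. The asymptotic form of the guarantee is unchanged.
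\end{abstract}

\section{Introduction}

The compact genetic algorithm (cGA)~\cite{HLG99} is an estimation-of-distribution algorithm with a single parameter, the hypothetical population size $\mu$. A large $\mu$ makes the algorithm slow. A small $\mu$ exposes it to genetic drift, which moves the frequency of a neutral bit to a boundary in $\Theta(\mu^2)$ expected generations~\cite{DZ20b}.

Several schemes relieve the user of choosing a population size. Harik and Lobo~\cite{HL99} let populations of different sizes compete in a genetic algorithm. Doerr~\cite{Doe21} ran copies of the cGA in parallel and proved that this costs only a logarithmic factor. Sch\"onenberger and Beyer~\cite{SB25} compared restart schedules in a model where success is certain above a threshold and impossible below it.

The smart-restart cGA of Doerr and Zheng~\cite{DZ20a} stops a run after time $b\mu^2$ and then multiplies $\mu$ by $U>1$. Suppose that for each $\mu\ge\tmu$ the cGA succeeds within $\mu T$ evaluations with probability at least $p>1-U^{-2}$. Their main result~\cite[Theorem~1]{DZ20a} states that the expected runtime is then at most
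\begin{equation}\label{eq:published}
\alpha\max\Big\{b\tmu^2,\frac{T^2}{b}\Big\}+\beta\,\tmu T,
\end{equation}
where here and below
\[
q=1-p,\qquad \alpha=\frac{U^2}{U^2-1}+\frac{qU^2}{1-qU^2},\qquad \beta=\frac{pU}{1-qU}.
\]
Like the analysis in~\cite{Doe21}, their proof distinguishes cases according to the first successful round. It replaces the index of this round by a geometric random variable, which is an implicit domination argument. Each case carries the sum of all earlier budgets. The resulting double sum is reordered and evaluated in two chains of four steps each. The journal version~\cite{ZD23} states~\eqref{eq:published} for arbitrary search heuristics and takes the same approach. We know of no other proof.

\textbf{Our contribution:}
We never ask which round succeeds. We bound the expected cost of each round on its own and add up. This removes the domination argument and the double sum, and each of the three fractions in $\alpha$ and $\beta$ comes directly from one geometric sum (Theorem~\ref{thm:main}). Working with the expected cost of a truncated run is a standard idea for restarts, see Luby, Sinclair, and Zuckerman~\cite{LSZ93}. Splitting the rounds at the size $\max\{\tmu,T/b\}$ is taken from~\cite{DZ20a}.

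The bound~\eqref{eq:published} cannot be proven for all parameters, because it is false for some. What holds is~\eqref{eq:published} with $\tmu T$ replaced by $\max\{\tmu T,T^2/b\}$. The two bounds are identical when $T\le b\tmu$, and they have the same order when $U$ and $p$ are constants. To show that no strength is lost, we give a heuristic that attains our estimate and a counterexample to~\eqref{eq:published} for the cGA. Neither example is used in the proof of the guarantee.

Sections~\ref{sec:pre} and~\ref{sec:smart} define the algorithms. Section~\ref{sec:general} contains the short proof, Section~\ref{sec:specific} the two examples, and Section~\ref{sec:con} closing remarks.

\section{Preliminaries}\label{sec:pre}

The task is to maximize a function $f:\{0,1\}^n\to\mathbb{R}$. The \emph{runtime} of an algorithm is the number of fitness evaluations up to and including the first evaluation of an optimum.

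The cGA with population size $\mu$ keeps a frequency vector $r$, initially $(\frac12,\dots,\frac12)$. In each generation it samples and evaluates two strings $X$ and $Y$. All bits are independent, and the bits in position $i$ equal one with probability $r_i$. It then adds $(X-Y)/\mu$ to $r$ if $f(X)\ge f(Y)$, and $(Y-X)/\mu$ otherwise. Finally, each frequency is replaced by the nearest point of $[\frac1n,1-\frac1n]$.

\section{The Smart-Restart cGA}\label{sec:smart}

Fix an \emph{update factor} $U>1$ and a \emph{budget factor} $b>0$. In round $\ell=1,2,\dots$, the smart-restart cGA performs a fresh, independent run of the cGA with population size $\mu_\ell=2U^{\ell-1}$ for $\lfloor b\mu_\ell^2\rfloor$ fitness evaluations. We write $\tau$ for its runtime and regard it as stopped at that time. The \emph{cost} of a round is the number of evaluations made in it, so $\tau$ is the sum of all costs.

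Budgets are counted in evaluations, as they are in the proof in~\cite{DZ20a} and in the definition in~\cite{ZD23}. The pseudocode in~\cite{DZ20a} counts generations instead. For that convention, replace $b$ by $2b$ in the bounds.

\section{Theoretical Analysis}

\subsection{A General Performance Guarantee}\label{sec:general}

The only property of the cGA needed in this subsection is the following assumption from~\cite{Doe21,DZ20a}. The results therefore hold for any heuristic with a parameter~$\mu$.

\medskip
\textbf{Assumption (L):} For every $\mu\ge\tmu$, the cGA with population size $\mu$ finds an optimum of $f$ within $\mu T$ evaluations with probability at least $p$.
\medskip

Put $m=\max\{\tmu,T/b\}$, and let $\nu$ be the first of the sizes $\mu_1,\mu_2,\dots$ that is at least $m$. Then $\nu\le Um$, provided that $m\ge 2/U$. This proviso is tacit in~\cite{DZ20a} and is automatic for $\tmu\ge2$. We adopt it as well, although~\eqref{eq:exact} below does not need it.

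\begin{theorem}\label{thm:main}
Let $U>1$ and $b>0$, and let $f$ satisfy Assumption~(L) with $1-U^{-2}<p\le 1$. Then the runtime of the smart-restart cGA satisfies
\begin{equation}\label{eq:exact}
\E[\tau]\le W:=\frac{b(\nu^2-4)}{U^2-1}+\frac{qb\nu^2}{1-qU^2}+\frac{p\nu T}{1-qU}.
\end{equation}
Moreover,
\begin{equation}\label{eq:corrected}
W\le\alpha\max\Big\{b\tmu^2,\frac{T^2}{b}\Big\}+\beta\max\Big\{\tmu T,\frac{T^2}{b}\Big\}.
\end{equation}
If $\nu\le U\tmu$, in particular if $T\le b\tmu$, then $W$ is at most~\eqref{eq:published}.
\end{theorem}

\begin{proof}
A round of size $\mu\ge\nu$ has $\mu\ge\tmu$ and $b\mu^2\ge\mu T$. Once started, it therefore ends the search within $\mu T$ evaluations, except with probability at most $q$. Its expected cost is then at most $\mu T+q(b\mu^2-\mu T)=qb\mu^2+p\mu T$. The round of size $\nu U^j$ is started only after $j$ such rounds have failed, which has probability at most $q^j$. Charging the rounds of size below $\nu$ their full budgets, we get by linearity of expectation
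\[
\E[\tau]\le\sum_{\mu_\ell<\nu}b\mu_\ell^2+\sum_{j\ge0}q^j\big(qb\nu^2U^{2j}+p\nu TU^j\big)=W,
\]
since the sums are geometric with ratios $U^2$, $qU^2<1$, and $qU<1$. Inserting $\nu\le Um$ gives~\eqref{eq:corrected}. Using $\nu\le U\tmu$ in the last term instead gives~\eqref{eq:published}.
\end{proof}

The quantity $W$ is what the computation in~\cite{DZ20a} reaches just before its last inequality. That inequality uses $\nu\le U\tmu$ in the third term, although only $\nu\le Um$ is known. So Theorem~\ref{thm:main} gives~\eqref{eq:published} in every case in which this step is valid.

Since $\tmu T$ is the geometric mean of $b\tmu^2$ and $T^2/b$, both~\eqref{eq:published} and the bound in~\eqref{eq:corrected} are $\Theta(\max\{b\tmu^2,T^2/b\})$ for constant $U$ and $p$. The applications in~\cite{DZ20a} use only this order, so the correction does not affect them. They rely on a variant for a bounded range of population sizes~\cite[Theorem~3]{DZ20a}, and our proof also yields this variant, with the same correction.

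\medskip
\textbf{Assumption (L'):} The condition in Assumption~(L) holds for all $\mu$ with $\tmu\le\mu\le\mu^+$.

\begin{theorem}\label{thm:bounded}
In the setting of Theorem~\ref{thm:main}, assume (L') instead of (L). Suppose that $k\ge1$ of the sizes $\mu_\ell$ lie in $[\nu,\mu^+]$. Let $A$ be the event that all rounds of size at most $\mu^+$ fail. Then $\Pr[A]\le q^k$ and $\E[\tau\mid\neg A]\le W$.
\end{theorem}

\begin{proof}
Let $\tau^+$ be the total cost of the rounds of size at most $\mu^+$. The previous proof, restricted to these rounds, gives $\Pr[A]\le q^k$ and $\E[\tau^+]\le W$. On $A$, the variable $\tau^+$ takes its largest possible value, and outside $A$ it equals $\tau$. Hence $\E[\tau\mid\neg A]=\E[\tau^+\mid\neg A]\le\E[\tau^+]$.
\end{proof}

\subsection{Specific Runtime Results}\label{sec:specific}

The proof of the guarantee is complete. We now show that its last term had to be changed.

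\subsubsection{A Worst-Case Heuristic}

To avoid rounding, let all $b\mu_\ell^2$ and $\mu_\ell T$ be integers. Consider a heuristic that never succeeds when $\mu<\tmu$. When $\mu\ge\tmu$, it first finds the optimum in evaluation $\lfloor\mu T\rfloor$ with probability $p$, and otherwise never. It satisfies Assumption~(L).

A round of size $\mu<\nu$ has $\mu<\tmu$ or $b\mu^2<\mu T$, so it uses its whole budget and fails. The round of size $\mu=\nu U^j$ is started with probability exactly $q^j$ and then has expected cost exactly $qb\mu^2+p\mu T$. Thus $\E[\tau]=W$, and no bound smaller than~\eqref{eq:exact} follows from Assumption~(L) alone.

For $U=2$, $b=1$, $\tmu=2$, $T=9$, and $p=1$, the runtime is $4+16+64+16\cdot9=228$, whereas~\eqref{eq:published} equals $144$. This refutes~\eqref{eq:published} for general heuristics, the setting of~\cite{ZD23}.

\subsubsection{\onemax}

One might still hope that~\eqref{eq:published} holds for reasons particular to the cGA. We rule this out with the function $\onemax(x)=\sum_i x_i$.

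We first need Assumption~(L) with a very small failure probability and no upper limit on $\mu$. Crude values of $\tmu$ and $T$ suffice. As in the much finer analysis of Sudholt and Witt~\cite{SW19}, the progress of a frequency comes from the generations in which its bit decides the comparison. We combine this with the usual quadratic potential for a random walk with a barrier.

\begin{lemma}\label{lem:onemax}
For $n$ sufficiently large, \onemax{} satisfies Assumption~(L) with $\tmu=T=n^6$ and $p=1-(2/3)^n$.
\end{lemma}

\begin{proof}
Let $\mu\ge n^6$, and start from any frequency vector in $[\frac1n,1-\frac1n]^n$. Fix a position $i$. Let $\Delta/\mu$, with $\Delta\in\{-1,0,1\}$, be the change of $r_i$ in one generation before the margins are enforced. We have $\Delta\ne0$ exactly when $X_i\ne Y_i$, which has probability $2r_i(1-r_i)\ge1/n$.

Condition on $X_i\neq Y_i$. Let $D$ be the number of ones outside position $i$ in the sample whose $i$-th bit is one, minus the same number for the other sample. Then $D$ is the difference of two independent, identically distributed variables with at most $n$ values. Hence $D$ is symmetric, and $\Pr[D=0]\ge1/n$ by the Cauchy--Schwarz inequality. Since $D\ge0$ implies $\Delta=1$, the conditional mean of $\Delta$ is at least $\Pr[D\ge0]-\Pr[D<0]=\Pr[D=0]$. Removing the condition, we obtain $\E[\Delta\mid r]\ge n^{-2}$.

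Let $y_i=1-\frac1n-r_i\in[0,1]$, and let $y_i'$ be its value one generation later. Enforcing the margins cannot increase the distance to the upper margin, so $|y_i'|\le|y_i-\Delta/\mu|$. With $y_i\ge y_i^2$ this gives
\[
\E[(y_i')^2\mid r]\le y_i^2-\frac{2y_i}{\mu n^2}+\frac1{\mu^2}
\le\Big(1-\frac{2}{\mu n^2}\Big)y_i^2+\frac1{\mu^2}.
\]
After $t=\lceil\mu n^3\rceil$ generations we thus have $\E[y_i^2]\le e^{-2n}+n^2/(2\mu)\le n^{-4}$, and so $\E[y_i]\le n^{-2}$, for every $i$. In a product of numbers from $[0,1]$, lowering one factor by $y$ lowers the product by at most $y$. The next sample is therefore optimal with probability
\[
\E\Big[\prod_{i=1}^n\Big(1-\frac1n-y_i\Big)\Big]\ge\Big(1-\frac1n\Big)^n-\frac1n\ge\frac13 .
\]
The starting vector was arbitrary, so $n$ consecutive phases of $t+1$ generations all fail with probability at most $(2/3)^n$. They use $2n(t+1)\le\mu n^6$ evaluations.
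\end{proof}

For the lower bound we use the observation from~\cite[Lemma~1]{Doe21} that the frequencies stay at most $\frac34$ during the first $\mu/4$ generations.

\begin{theorem}\label{thm:counter}
Let $U=n^{13}$ and $b=1/(4U)$, and take $\tmu$, $T$, and $p$ from Lemma~\ref{lem:onemax}. Then $p>1-U^{-2}$ for large $n$, and~\eqref{eq:published} equals $(5+o(1))n^{25}$. However, the expected runtime of the smart-restart cGA on \onemax{} is at least $(1-o(1))n^{26}$.
\end{theorem}

\begin{proof}
Since $qU^2=(2/3)^nn^{26}=o(1)$, the condition on $p$ holds, $\alpha=1+o(1)$, and $\beta=(1+o(1))U$. Also $\max\{b\tmu^2,T^2/b\}=4n^{25}$ and $U\tmu T=n^{25}$. This gives the value of~\eqref{eq:published}.

In a run with population size $\mu$, each of the first $\mu/2$ samples is preceded by at most $\mu/4$ updates. It is thus drawn with all frequencies at most $\frac34$ and is optimal with probability at most $(3/4)^n$. The first three rounds have sizes $2$, $2U$, $2U^2$ and budgets $\lfloor 1/U\rfloor$, $U$, $U^3$. Hence each of the first $U^2$ samples overall is among the first $\mu/2$ samples of its round. A union bound gives $\Pr[\tau\le U^2]\le U^2(3/4)^n=o(1)$, and so $\E[\tau]\ge(1-o(1))U^2$.
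\end{proof}

The unit of the budgets plays no role here. If they are counted in generations, the same argument applies with $b=1/(8U)$, for which~\eqref{eq:published} is $(9+o(1))n^{25}$.

\section{Conclusion}\label{sec:con}

The runtime guarantee for the smart-restart cGA follows by multiplying the probability that a round is started by its expected cost and summing over the rounds. Up to rounding, this gives the exact worst case under Assumption~(L). It also explains the correction. The first round to which the assumption applies must have both a large enough population and a large enough budget. When the budget is the binding constraint, the successful run can itself cost about $UT^2/b$ evaluations, and the last term of the bound has to account for this.

\begin{thebibliography}{HLG99}

\bibitem[Doe21]{Doe21}
Benjamin Doerr.
The runtime of the compact genetic algorithm on Jump functions.
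\emph{Algorithmica}, 83:3059--3107, 2021. Numbering as in arXiv:1908.06527.

\bibitem[DZ20a]{DZ20a}
Benjamin Doerr and Weijie Zheng.
From understanding genetic drift to a smart-restart parameter-less compact genetic algorithm.
In \emph{Genetic and Evolutionary Computation Conference, GECCO 2020}. ACM, 2020.
Numbering and proofs as in the extended version, arXiv:2004.07141.

\bibitem[DZ20b]{DZ20b}
Benjamin Doerr and Weijie Zheng.
Sharp bounds for genetic drift in estimation of distribution algorithms.
\emph{IEEE Transactions on Evolutionary Computation}, 24:1140--1149, 2020.

\bibitem[HL99]{HL99}
Georges R. Harik and Fernando G. Lobo.
A parameter-less genetic algorithm.
In \emph{Genetic and Evolutionary Computation Conference, GECCO 1999}, pages 258--265, 1999.

\bibitem[HLG99]{HLG99}
Georges R. Harik, Fernando G. Lobo, and David E. Goldberg.
The compact genetic algorithm.
\emph{IEEE Transactions on Evolutionary Computation}, 3:287--297, 1999.

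\bibitem[LSZ93]{LSZ93}
Michael Luby, Alistair Sinclair, and David Zuckerman.
Optimal speedup of Las Vegas algorithms.
\emph{Information Processing Letters}, 47:173--180, 1993.

\bibitem[SB25]{SB25}
Lisa Sch\"onenberger and Hans-Georg Beyer.
Optimal restart strategies for parameter-dependent optimization algorithms.
arXiv:2501.10173, 2025.

\bibitem[SW19]{SW19}
Dirk Sudholt and Carsten Witt.
On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization.
\emph{Algorithmica}, 81:1450--1489, 2019.

\bibitem[ZD23]{ZD23}
Weijie Zheng and Benjamin Doerr.
From understanding genetic drift to a smart-restart mechanism for estimation-of-distribution algorithms.
\emph{Journal of Machine Learning Research}, 24(292):1--40, 2023. arXiv:2206.09090.

\end{thebibliography}
\end{document}
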